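# Freezing Quantities: The Minimax Regret of Ex-Post Truthful Contextual Procurement

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform buys one job per round from $n$ producers with private costs while learning their values in $g$ contexts. The best regret bound known for a mechanism that is truthful on every realization is the $\widetilde O((ng)^{1/3}T^{2/3})$ bound of explore-then-commit. We show that, for i.i.d. contexts, the minimax welfare regret of such mechanisms is
$$\widetilde\Theta\Big(\sqrt{ngT}+(n\min\{n,g\})^{1/3}T^{2/3}\Big).$$
The cost of truthfulness is therefore additive, and it stops growing once contexts outnumber producers. For arbitrary exogenous context sequences we obtain $\widetilde O(\sqrt{ngT}+nT^{3/4})$. With Lipschitz values, exact truthfulness costs only logarithmic factors: in every dimension for i.i.d. contexts, and from dimension two for arbitrary ones. Our mechanism uses bid-independent evidence only to decide how many jobs each producer receives. Which jobs it receives is learned adaptively.

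## 1 Introduction

Supply contracts often fix how much a buyer will purchase and leave open what the purchases are for. A firm that reserves a million inference calls from a provider decides later which queries to send there. A provider with a constant cost per call has no stake in that decision. This indifference turns out to remove much of the conflict between learning and incentives.

We work in the procurement model of Chen, Feng, and Zhao (2026). Each producer reports one cost, and the platform learns from bandit feedback what each producer is worth in each context. Without incentive constraints, UCB has regret $\widetilde O(\sqrt{ngT})$. Their explore-then-commit (ETC) mechanism freezes allocations and payments, is exactly truthful, and has regret $\widetilde O((ng)^{1/3}T^{2/3})$. Their second mechanism freezes only payments. It recovers the UCB rate but is only approximately truthful, under a margin condition. They ask how adaptive evidence can be used without letting a producer influence its own price.

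We freeze a third object, the quantities. To choose good quantities, the platform needs only the optimal welfare as a function of the $n$ prices. We show that this function is much cheaper to estimate than the $ng$ values behind it.

**Our contributions.** We introduce *frozen-quota UCB*. It is truthful for every realization of contexts, outcomes, and coins, and it pays between the bid and $1$ per job. It needs no margin or coverage condition. The table gives regret rates up to logarithms, with $n$ and $d$ fixed in the last row.

| Contexts | ETC bound (with coverage) | Frozen-quota UCB | No incentives |
|---|---|---|---|
| $g$, i.i.d. | $(ng)^{1/3}T^{2/3}$ | $\sqrt{ngT}+(n\min\{n,g\})^{1/3}T^{2/3}$ | $\sqrt{ngT}$ |
| $g$, arbitrary | $(ng)^{1/3}T^{2/3}$ | $\sqrt{ngT}+nT^{3/4}$ | $\sqrt{ngT}$ |
| $[0,1]^d$, Lipschitz values; i.i.d. or $d\ge2$ | $T^{(d+2)/(d+3)}$ | $T^{(d+1)/(d+2)}$ | $T^{(d+1)/(d+2)}$ |

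We prove that the first rate is optimal in $n$, $g$, and $T$ among all ex-post truthful mechanisms. The second is optimal when $g\ge n\sqrt T$. For smaller $g$ we do not determine the rate under arbitrary contexts, but we show that no frozen-quota mechanism can improve the exponent $3/4$.

## 2 Related Work

**Truthful bandit mechanisms.** Babaioff, Sharma, and Slivkins (2014) and Devanur and Kakade (2009) established $T^{2/3}$ barriers for deterministic pay-per-click auctions and tied truthfulness to separating exploration from exploitation. An advertiser cares which rounds it wins, because clicks differ across rounds. Our producers do not, and our mechanism has no such separation. Babaioff, Kleinberg, and Slivkins (2015) obtain square-root regret, as do Hu and Simchi-Levi (2026) for adversarial clicks. Those mechanisms are truthful only in expectation over their coins and use rare, very large transfers.

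Our main lower bound starts from an idea in Devanur and Kakade (2009) and Kandasamy et al. (2023): the winner's price reveals a value that is expensive to sample.

**Contextual auction learning.** Earlier contextual mechanisms rely on resampling (Abhishek, Jain, and Gujar 2020), learn the whole policy from bid-independent exploration (Xu, Kumar, and Abernethy 2023), or accept approximate incentives. The closest work is Chen, Feng, and Zhao (2026). Their lower bound concerns frozen payments in a single context and is consistent with our results.

**Value estimation and constrained learning.** Kong, Valiant, and Brunskill (2020) and Lee et al. (2023) showed that, in linear models, the optimal value can be easier to estimate than the optimal policy. Our estimator adapts multilevel Monte Carlo (Giles 2008), which Giles and Goda (2019) applied to expected maxima of conditional means. Meeting quotas through dual prices is standard for i.i.d. arrivals (Neely 2010; Agrawal and Devanur 2014). For arbitrary arrivals, each quota becomes known only after its jobs have been assigned. We handle this by combining two familiar tools, exponential potentials and uncrossing.

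## 3 Model and Full-Information Benchmark

The action set is $\mathcal A=\{0,1,\dots,n\}$. Action $0$ is the outside option, whose value, cost, and bid are zero. Producer $i$ has cost $k_i\in[0,1]$ and submits one bid $b_i\in[0,1]$ at the start. The horizon $T$ is known. We assume $n\ge2$ and $T\ge32ng$, and tildes hide only powers of $\log T$.

In round $t$ the platform sees $c_t\in[g]$, selects $i_t\in\mathcal A$, and observes the entry $Y_t(i_t)\in[0,1]$ of an outcome table. The unknown mean values form vectors $\mu_c=(\mu_{a,c})_{a\in\mathcal A}$. We consider two settings.

- *I.i.d. contexts.* The pairs $(c_t,Y_t)$ are i.i.d. from an unknown law with $\mathbb E[Y_t(i)\mid c_t]=\mu_{i,c_t}$.
- *Arbitrary contexts.* The context sequence is unknown and fixed in advance, and $\mathbb E[Y_t(i)\mid Y_1,\dots,Y_{t-1}]=\mu_{i,c_t}$. Random sequences are covered whenever this holds conditionally on the sequence.

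Let $X_i$ be the number of jobs given to producer $i$. After round $T$ it receives a payment $P_i$ computed from what the platform has observed. Its utility is $P_i-k_iX_i$.

**Definition 1 (Ex-post truthfulness).** A mechanism is *ex-post truthful* if the following hold for every context sequence, outcome table, and realization of its coins.

1. Whatever the other bids, bidding $k_i$ maximizes $P_i-k_iX_i$.
2. For all bids, $b_iX_i\le P_i\le X_i$.

Condition 2 is ex-post individual rationality together with a cap: no job is paid more than its largest possible value. ETC satisfies both conditions.

For values $y\in[0,1]^{\mathcal A}$ and prices $\lambda\in\mathbb R^{\mathcal A}$, write
$$v(y;\lambda)=\max_{a\in\mathcal A}(y_a-\lambda_a),\qquad v_t(\lambda)=v(\mu_{c_t};\lambda).$$
The function $v$ is $1$-Lipschitz in each argument for the sup norm. Welfare regret is evaluated at $b=k$:
$$\mathrm{Reg}(T)=\sum_{t=1}^T\big[v_t(k)-(\mu_{i_t,c_t}-k_{i_t})\big].$$
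For functions of $\lambda$, the norm $\|\cdot\|$ is the supremum over $[0,1]^{\mathcal A}$.

## 4 Frozen-Quota UCB

The first $T'$ rounds are divided into blocks. Some of these rounds are *audits*, whose timing and producer do not depend on bids. The others are *dispatch rounds*. Audits determine each producer's share of the dispatch rounds, and UCB fills those shares. The rounds after $T'$ settle the difference. All proofs are in the appendix.

### 4.1 Quota Rule and Truthfulness

Suppose $\widehat V$ is a bounded estimate of a welfare function $V(\lambda)=\mathbb E_y\,v(y;\lambda)$. Define
$$\widehat W(q)=\inf_{\lambda\in[0,1]^{\mathcal A}}\{\widehat V(\lambda)+\lambda\cdot q\},\qquad q(b)\in\arg\max_q\{\widehat W(q)-b\cdot q\}.\tag{1}$$
Here $q$ ranges over probability vectors on $\mathcal A$, and ties are broken lexicographically. The estimate need not be convex.

**Lemma 1 (Shares are monotone and nearly efficient).** The share $q_i(b)$ is nonincreasing in $b_i$. For every law of $y$ on $[0,1]^{\mathcal A}$ and every $\xi\in\mathbb R^{\mathcal A}$,
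$$V(b+\xi)+\xi\cdot q(b)\ge V(b)-2\|\widehat V-V\|.$$

Let block $\tau$ have $H_\tau$ dispatch rounds and shares $q^\tau(b)$. The *excess* $D_a$ is the number of dispatch rounds given to $a$, minus the sum of its shares over the dispatch rounds so far. Thus $\sum_aD_a=0$. A *surcharge rule* maps $D$ to a vector $\xi\in\mathbb R^{\mathcal A}$. It has *buffer* $B\in\mathbb N$ if, on every realization and for all bids, $\max_aD_a\le B$ at round $T'$.

> **Algorithm 1: Frozen-quota UCB**
>
> 1. Fix a surcharge rule with buffer $B$, and $T'\le T-(n+1)B$.
> 2. In an audit round, select the scheduled producer.
> 3. In a dispatch round, set $\lambda=b+\xi$. Call $a$ *eligible* if $\lambda_a\le1+\min_{a'}\lambda_{a'}$. Select an eligible action maximizing $\mathrm{UCB}_{a,c_t}-\lambda_a$.
> 4. Compute each $q^\tau$ by (1), from an estimate that uses only contexts, coins, and audit outcomes.
> 5. After round $T'$, select each producer $i$ until it has exactly $B+\lfloor\sum_\tau H_\tau q_i^\tau(b)\rfloor$ non-audit jobs. Take the outside option in any remaining round.
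> 6. Pay $P_i=b_iX_i(b)+\int_{b_i}^1X_i(u,b_{-i})\,du$.

Step 6 is the payment formula of Myerson (1981) and Archer and Tardos (2001). It is usually unavailable in a bandit problem, because allocations under other bids depend on unobserved outcomes. Step 5 removes that dependence from the totals. If the parameters leave no positive $T'$, the platform procures nothing and our regret bounds hold trivially.

**Proposition 1 (Truthfulness).** Algorithm 1 is feasible, its payments are determined by observed data, and it is ex-post truthful.

We take $\mathrm{UCB}_{0,c}=0$ and $\mathrm{UCB}_{i,c}=\widehat\mu_{i,c}+\sqrt{2\ln(2T)/(N_{i,c}\vee1)}$. Here $N_{i,c}$ counts earlier dispatch observations of $(i,c)$, and $\widehat\mu_{i,c}$ is their mean, or zero if there are none. The *learning loss* in a dispatch round with prices $\lambda$ is
$$\rho_t=v_t(\lambda)-(\mu_{i_t,c_t}-\lambda_{i_t})\ge0.$$

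**Lemma 2 (UCB under changing prices).** For every surcharge rule, $\mathbb E\sum_t\rho_t=O(\sqrt{ngT\log T})$.

### 4.2 Multilevel Audits

Consider a window of $K$ blocks of length $\ell$. For each block we estimate
$$V_\tau(\lambda)=\frac1\ell\sum_{t\in\text{block }\tau}v_t(\lambda).$$
The audits measure many contexts coarsely and a few precisely. Doubling the precision takes four times as many samples. It also halves the size of the resulting correction, so a quarter as many contexts suffice.

If round $t$ is the $h$-th arrival of $c_t$ within its block and $2^r\le h<2^{r+1}$, give it the *class* $z_t=(c_t,r)$. This class has *size* $\sigma(z_t)=2^r$. Across the whole window, label the rounds of each class cyclically by producers $1,\dots,n$. Let $\nu_t$ be the number of cycles of class $z_t$ completed before round $t$.

Fix an integer $J\ge0$ with $4^J\le T$. For $0\le j\le J$, let $\widehat\mu_t^{\,j}$ be the vector of mean outcomes of the labeled producers over the first $\min\{4^j,\nu_t\}$ cycles of class $z_t$. Its coordinate $0$ is zero, and the whole vector is zero if $\nu_t=0$. These vectors are defined from the outcome table, whether or not the entries are observed. Put
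$$d_t^0(\lambda)=v(\widehat\mu_t^{\,0};\lambda),\qquad d_t^j(\lambda)=v(\widehat\mu_t^{\,j};\lambda)-v(\widehat\mu_t^{\,j-1};\lambda)\quad(j\ge1).$$

For each level $j$ and class $z$, draw an independent Bernoulli coin $I_{j,z}$ with mean
$$p_{j,z}=\min\{1,\;n4^{J-j}\sigma(z)/\ell\}.$$
If $I_{j,z}=1$, the first $n4^j$ rounds of class $z$ are audits, each assigned to its label. At the end of block $\tau$ the platform can therefore compute
$$\widehat V_\tau(\lambda)=\frac1\ell\sum_{t\in\text{block }\tau}\ \sum_{j=0}^J\frac{I_{j,z_t}}{p_{j,z_t}}\,d_t^j(\lambda).$$

**Lemma 3 (Audit cost and accuracy).** For every context sequence, the number $M$ of audits and the estimates satisfy
$$\mathbb EM=\widetilde O\big(n4^J\min\{nK,g\}\big),\qquad \ell\sum_{\tau=1}^K\mathbb E\|\widehat V_\tau-V_\tau\|=\widetilde O\big(K\ell\,2^{-J}+\sqrt{ngK\ell}\big).$$

### 4.3 Regret with I.I.D. Contexts

Use blocks of lengths $1,2,4,\dots$, truncating the last. Audit every block except the last as a separate window with $K=1$. Let $J$ be the largest integer with $8^J\le T/(n\min\{n,g\})$.

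Block $\tau$ takes its shares from $\widehat V_{\tau-1}$, with $\widehat V_0=0$. The shares are thus known in advance, and $D$ is updated after every dispatch round. Set
$$\gamma=\lceil\sqrt{T/n}\,\rceil,\qquad \xi=D/\gamma,\qquad B=2\gamma+1,\qquad T'=T-(n+1)B.$$

**Theorem 1 (I.i.d. contexts).** This mechanism is ex-post truthful. With i.i.d. contexts,
$$\mathbb E[\mathrm{Reg}(T)]=\widetilde O\Big(\sqrt{ngT}+(n\min\{n,g\})^{1/3}T^{2/3}\Big).$$

### 4.4 Regret with Arbitrary Contexts

Now one block says nothing about the next. We use blocks of equal length $\ell$, audit them as one window, and compute $q^\tau$ from $\widehat V_\tau$ *after* block $\tau$ ends. The excess is updated only between blocks.

Surcharges must be steep enough to keep the excess small, yet flat between producers that are interchangeable. We therefore surcharge groups. Let $\Lambda=\ell\lceil1+\ln(2T)\rceil$. For $S\subseteq\mathcal A$, write $D(S)=\sum_{a\in S}D_a$ and define
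$$x_S=D(S)-\Lambda|S|(n+1-|S|),\qquad w_S=\frac{e^{x_S/\ell}}{T}\mathbf 1\{x_S>0\},\qquad \xi=\sum_Sw_S\mathbf 1_S.\tag{2}$$
Call $S$ *active* if $x_S>0$. Set $B=(n+1)\Lambda$, and let $T'$ be the largest multiple of $\ell$ not exceeding $T-(n+1)B$.

**Lemma 4 (Active groups are nested).** At every block boundary, $x_S\le\Lambda$ for all $S$, and the active sets form a chain under inclusion. In particular, rule (2) has buffer $B$.

**Lemma 5 (Reduction to learning and value estimation).** On every realization,
$$\mathrm{Reg}(T)\le5\sum_t\rho_t+10\,\ell\sum_\tau\|\widehat V_\tau-V_\tau\|+12M+O(n^2\ell\log T).$$

Lemma 5 uses nothing about the context space or the estimator, and about the learner it uses only eligibility. It therefore applies to any value class that has a learner for changing prices and a bid-independent welfare estimator.

**Theorem 2 (Arbitrary contexts).** Take $\ell=\lceil T^{3/4}/n\rceil$ and the largest $J$ with $2^J\le\max\{1,T^{1/4}/n\}$. The mechanism is ex-post truthful, and for every context sequence
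$$\mathbb E[\mathrm{Reg}(T)]=\widetilde O\big(\sqrt{ngT}+nT^{3/4}\big).$$

**Corollary 1 (Lipschitz values).** Fix $n$ and $d$. Let contexts lie in $[0,1]^d$, and let each $c\mapsto\mu_{i,c}$ be $1$-Lipschitz for the sup norm. There is an ex-post truthful mechanism with expected regret $\widetilde O(T^{(d+1)/(d+2)})$ if contexts are i.i.d., and also if contexts are arbitrary and $d\ge2$.

This exponent is optimal even when costs are public (Rigollet and Zeevi 2010; Slivkins 2014).

## 5 Lower Bounds and Matching Guarantees

A producer that wins comfortably is paid an amount that reveals the value of its best rival. The platform must sample inferior producers to learn that value. Up to order $\min\{n,g\}$ producers can each dominate a context, and each of them then needs a separate estimate. This is the source of the factor $\min\{n,g\}$.

**Theorem 3 (Lower bound for all mechanisms).** Every ex-post truthful mechanism has an i.i.d. instance on which
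$$\mathbb E[\mathrm{Reg}(T)]=\Omega\Big(\sqrt{ngT}+\frac{(n\min\{n,g\})^{1/3}T^{2/3}}{\log T}\Big).$$

Theorems 1 and 3 together give the main result.

**Corollary 2 (Minimax regret).** With i.i.d. contexts, the minimax regret of ex-post truthful mechanisms is $\widetilde\Theta(\sqrt{ngT}+(n\min\{n,g\})^{1/3}T^{2/3})$.

There are three regimes. For $g\le n$, the ETC rate is optimal. For $n\le g\le(nT)^{1/3}$, the rate is $(nT)^{2/3}$ and additional contexts cost nothing. For $g\ge(nT)^{1/3}$, truthful mechanisms match unconstrained learning up to logarithms.

Finally, call any mechanism *frozen-quota* if its audits are chosen from observed contexts, coins, and earlier audit outcomes, and each $X_i$ is a function of bids, contexts, coins, and audit outcomes.

**Proposition 2 (Limit of frozen quotas).** If $g\ge T^{1/4}+1$, every frozen-quota mechanism has worst-case expected regret $\Omega(T^{3/4})$ under arbitrary contexts.

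## 6 Conclusion

Exact truthfulness requires protecting only the evidence that sets each producer's total quantity. The assignment of contexts to producers can be learned from adaptive data. This determines the minimax regret for i.i.d. contexts and makes truthfulness nearly free when contexts are numerous or continuous.

The method needs costs that do not vary with context, and it settles payments at a known horizon. Two questions remain open. One is the rate for arbitrary contexts when $g<n\sqrt T$, where improving the exponent $3/4$ requires quotas built from bid-dependent evidence. The other is whether the same guarantees can be achieved in time polynomial in $n$.

## Appendix: Deferred Proofs

Two facts are used repeatedly. First, for $\lambda\in\mathbb R^{\mathcal A}$ let $\bar\lambda_a=\min\{1,\lambda_a-\min_{a'}\lambda_{a'}\}$. For $y\in[0,1]^{\mathcal A}$ and a probability vector $q$,
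$$v(y;\lambda)+\lambda\cdot q\ \ge\ v(y;\bar\lambda)+\bar\lambda\cdot q,\tag{3}$$
and the right side lies in $[0,2]$. Indeed, subtracting a constant from all prices leaves the left side unchanged. Once the smallest price is zero, capping prices at $1$ leaves $v$ unchanged and can only lower $\lambda\cdot q$.

Second, for a round $t$ in a block with shares $q$, put $\psi_t(\xi)=v_t(b+\xi)+\xi\cdot q-v_t(b)$. By the definition of $\rho_t$, the regret of a dispatch round with surcharge $\xi$ equals
$$\rho_t-\psi_t(\xi)-\xi\cdot(\mathbf 1_{i_t}-q).\tag{4}$$

**Proof of Lemma 1.** Let $b$ and $b'$ differ only in coordinate $i$. Adding their optimality inequalities in (1) gives $(b_i-b_i')(q_i(b)-q_i(b'))\le0$.

Let $q^\star$ be the law of a maximizer of $y_a-b_a$. Using that action at prices $\lambda$ shows that $V(\lambda)\ge V(b)+(b-\lambda)\cdot q^\star$. With $\varepsilon=\|\widehat V-V\|$ and $q=q(b)$, it follows that
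$$\widehat W(q)-b\cdot q\ge\widehat W(q^\star)-b\cdot q^\star\ge V(b)-\varepsilon.$$
For $\lambda=b+\xi$, inequality (3) gives $V(\lambda)+\lambda\cdot q\ge V(\bar\lambda)+\bar\lambda\cdot q\ge\widehat W(q)-\varepsilon$. Combine the two bounds. ∎

**Proof of Proposition 1.** Put $Q_i=\sum_\tau H_\tau q_i^\tau$. At round $T'$, producer $i$ is owed $B+\lfloor Q_i\rfloor-Q_i-D_i$ jobs. This integer exceeds $-1$ and is at most $B-D_i$. The total owed is thus at most $nB+D_0\le(n+1)B$, so step 5 is feasible.

Writing $A_i$ for the number of audits of $i$, we have for every bid profile
$$X_i(b)=A_i+B+\Big\lfloor\sum_\tau H_\tau q_i^\tau(b)\Big\rfloor.$$
Fix a realization. Then $A_i$, $H_\tau$, and the estimates are observed and do not depend on bids. The platform therefore knows the entire function $X_i(\cdot)$, which is nonincreasing in $b_i$ by Lemma 1.

Suppress $b_{-i}$. Bidding $u$ instead of $k_i$ lowers utility by $\int_{k_i}^u(X_i(u')-X_i(u))\,du'\ge0$. The integral in step 6 lies between $0$ and $(1-b_i)X_i(b)$, which gives condition 2. ∎

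**Proof of Lemma 2.** An ineligible action has a lower true score than the cheapest action. Hence a true maximizer is eligible, and $\rho_t\le2$. By Azuma–Hoeffding and a union bound over at most $ngT\le T^2$ sample means, all confidence intervals are valid with probability at least $1-T^{-2}$.

On that event, $\rho_t$ is at most twice the confidence radius of the selected action, whatever the prices. A pair selected $N$ times contributes $O(\sqrt{N\log T})$. Cauchy–Schwarz over the $ng$ pairs finishes the proof. ∎

**Proof of Lemma 3.** *Cost.* There are at most $g'=g(1+\log_2\ell)$ classes, so $M\le n4^Jg'$. The sizes of the occurring classes of one context sum to at most twice its number of arrivals. All occurring sizes therefore sum to at most $2K\ell$, and
$$\mathbb EM\le\sum_{j}\sum_{z\text{ occurring}}p_{j,z}\,n4^j\le2K(J+1)n^24^J.$$

*Bias.* For each class $(c,r)$, producer $i$, and $m\le4^J$, consider the mean of the first $m$ outcomes of $i$ in rounds of that class labeled $i$. Let $\Gamma$ be the largest value of $\sqrt m\,|\text{mean}-\mu_{i,c}|$, or $1$ if that is larger. There are at most $T$ such means, so Azuma–Hoeffding gives $\mathbb E\Gamma=O(\sqrt{\log T})$.

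The sum $\sum_jd_t^j$ telescopes to $v(\widehat\mu_t^{\,J};\cdot)$, which is within $\Gamma(2^{-J}+(\nu_t\vee1)^{-1/2})$ of $v_t$. The $h$-th round of a class has $\nu_t\vee1\ge h/(2n)$. Summing within classes and applying Cauchy–Schwarz,
$$\sum_t\Big\|\sum_jd_t^j-v_t\Big\|\le\Gamma\big(K\ell\,2^{-J}+2\sqrt{2ng'K\ell}\big).\tag{5}$$

*Sampling error.* We have $\|d_t^j\|\le\delta_j:=4\Gamma2^{-j}$. This is clear for $j=0$. For $j\ge1$, either the two mean vectors coincide or both use at least $4^{j-1}$ cycles.

Condition on the outcome table. Fix a block and a level $j$, put $m_j=n4^{J-j}$, and consider
$$Z(\lambda)=\sum_z\Big(\frac{I_{j,z}}{p_{j,z}}-1\Big)\sum_{t\in\text{block}:\,z_t=z}d_t^j(\lambda).$$
Only classes with $p_{j,z}<1$ contribute. Such a class has $N_z\le\sigma(z)$ rounds in the block, so $N_z/p_{j,z}\le\ell/m_j$. The summands are thus independent, centered, and bounded by $\delta_j\ell/m_j$. Their total variance is at most $\sum_z\delta_j^2N_z^2/p_{j,z}\le\delta_j^2\ell^2/m_j$.

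The grid of spacing $1/T$ in $[0,1]^{\mathcal A}$ has $(T+1)^{n+1}$ points. Bernstein's inequality and a union bound give
$$\mathbb E\max_{\text{grid}}|Z|=O\bigg(\delta_j\ell\Big(\sqrt{\tfrac{n\log T}{m_j}}+\tfrac{n\log T}{m_j}\Big)\bigg)=O(\Gamma\ell\,2^{-J}\log T).$$
The Lipschitz constant of $Z$ is at most $2\sum_t(I_{j,z_t}/p_{j,z_t}+1)$, whose mean is $4\ell$. Passing from the grid to the cube therefore adds at most $4\ell/T\le4\ell2^{-J}$. Sum over levels and blocks, add (5), and average over the table. ∎

**Proof of Theorem 1.** Some action has $D_a\le0$, so the smallest price is at most $1$. An eligible action therefore has $D_a\le2\gamma$. An excess rises only when its action is selected, and by at most $1$. Hence $B$ is a buffer and Proposition 1 applies.

Audits and settlement cost at most $2M+2(n+1)B=2M+O(\sqrt{nT})$. For dispatch rounds we sum (4), whose first term is handled by Lemma 2. For its last term, expand $\|D\|_2^2$ along the updates:
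$$\sum_t\xi_t\cdot(\mathbf 1_{i_t}-q)=\frac1{2\gamma}\Big(\|D_{\rm final}\|_2^2-\sum_t\|\mathbf 1_{i_t}-q\|_2^2\Big)\ge-\frac T\gamma\ge-\sqrt{nT}.$$

For the middle term, define $\lambda_t=b+\xi_t$ from the current excess in every round $t\le T'$, including audits. Put $\bar\psi_t=\psi_t(\bar\lambda_t-b)$. By (3), $\psi_t(\xi_t)\ge\bar\psi_t$ and $\bar\psi_t\le2$.

Let $V(\lambda)=\mathbb E_c\,v(\mu_c;\lambda)$. For $t$ in block $\tau$, the context $c_t$ is independent of $\lambda_t$ and $\widehat V_{\tau-1}$. Lemma 1 thus gives $\mathbb E\bar\psi_t\ge-2\mathbb E\|\widehat V_{\tau-1}-V\|$. Writing $\ell_\tau$ for the block lengths,
$$-\mathbb E\sum_{t\text{ dispatch}}\psi_t(\xi_t)\le2\,\mathbb EM+2\sum_\tau\ell_\tau\,\mathbb E\|\widehat V_{\tau-1}-V\|.$$

Hoeffding's inequality on the same grid gives $\mathbb E\|V_\tau-V\|=O(\sqrt{n\log T/\ell_\tau})$. There are $O(\log T)$ blocks, the first contributes $O(1)$, and $\ell_\tau\le2\ell_{\tau-1}$. Applying Lemma 3 to each block, conditionally on the contexts, yields
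$$\mathbb E[\mathrm{Reg}(T)]=\widetilde O\big(n\min\{n,g\}4^J+T2^{-J}+\sqrt{ngT}\big).$$
The choice of $J$ gives the claim. ∎

**Proof of Lemma 4.** Suppose all $x_S\le\Lambda$, as holds initially. For any two sets,
$$x_{S\cap S'}+x_{S\cup S'}=x_S+x_{S'}+2\Lambda\,|S\setminus S'|\,|S'\setminus S|.$$
If $S$ and $S'$ were active and incomparable, the right side would exceed $2\Lambda$, which is impossible. So the active sets form a chain. Neither $\emptyset$ nor $\mathcal A$ is active, so the chain has at most $n$ members.

One block changes $x_S$ by at most $\ell$. The bound therefore persists if $x_S\le\Lambda-\ell$. Otherwise $w_S>2$. For $a\in S$ and $a'\notin S$, the chain property gives $\xi_a-\xi_{a'}\ge w_S$, so $\lambda_a-\lambda_{a'}>1$. No member of $S$ is then eligible, and $x_S$ cannot rise. This completes the induction. Taking $S=\{a\}$ gives $D_a\le(n+1)\Lambda$. ∎

**Proof of Lemma 5.** Fix a block $\tau$ with shares $q$, surcharge $\xi$, dispatch rounds $\mathcal I$, and $M_\tau$ audits. If $\mathcal I$ is nonempty, the average of $v_t$ over $\mathcal I$ is within $M_\tau/\ell$ of $V_\tau$. Lemma 1, applied to that average, gives
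$$-\sum_{t\in\mathcal I}\psi_t(\xi')\le2\ell\|\widehat V_\tau-V_\tau\|+2M_\tau\quad\text{for every }\xi'\in\mathbb R^{\mathcal A}.\tag{6}$$
This also holds if $\mathcal I$ is empty. Let $C_\tau$ be the right side of (6) plus $\sum_{t\in\mathcal I}\rho_t$.

Let $\Delta=\sum_{t\in\mathcal I}(\mathbf 1_{i_t}-q)$ be the change in $D$, and put
$$G_\tau^+=\sum_Sw_S\,\Delta(S)_+,\qquad G_\tau^-=\sum_Sw_S\,\Delta(S)_-,$$
where subscripts denote positive and negative parts. By (4) and (6), the regret over $\mathcal I$ is at most $C_\tau+G_\tau^-$.

*Step 1: $G_\tau^+\le C_\tau$.* Let $\xi'=\sum_{S:\Delta(S)>0}w_S\mathbf 1_S$ and $\xi''=\xi-\xi'$. We claim that for each $t\in\mathcal I$,
$$\xi'_{i_t}\le v_t(b)-v_t(b+\xi')+\rho_t.\tag{7}$$
Write $s=\mu_{c_t}-b$, and let $a$ maximize $s_a-\xi'_a$. If $\xi'_{i_t}\le\xi'_a$, then (7) follows from $\xi'_a=s_a-v_t(b+\xi')$ and $s_a\le v_t(b)$.

Otherwise some active set contains $i_t$ but not $a$. By Lemma 4, every active set containing $a$ then contains $i_t$, so $\xi''_{i_t}\ge\xi''_a$. Adding this to $s_{i_t}-\xi_{i_t}\ge s_a-\xi_a-\rho_t$ gives $s_{i_t}-\xi'_{i_t}\ge v_t(b+\xi')-\rho_t$. This again implies (7).

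Subtract $\xi'\cdot q$ from both sides of (7) and sum over $\mathcal I$. The left side becomes $\xi'\cdot\Delta=G_\tau^+$, and by (6) the right side is at most $C_\tau$.

*Step 2: bounding $\sum_\tau G^-_\tau$.* Let $\Phi=\ell\sum_Sw_S$. For $|u|\le1$ we have $e^u\le1+2u_+-u_-/2$. Apply this with $u=\Delta(S)/\ell$ to each set active at the start of the block. At most $n$ other sets are active at its end, each with weight at most $e/T$. Hence the block changes $\Phi$ by at most
$$2G_\tau^+-\tfrac12G_\tau^-+en\ell/T.$$
Since $\Phi$ starts at zero and stays nonnegative, $\sum_\tau G_\tau^-\le4\sum_\tau G_\tau^++2en$.

The two steps bound the dispatch regret by $5\sum_\tau C_\tau+2en$. Audits add at most $2M$. Settlement adds at most $2((n+1)B+\ell)=O(n^2\ell\log T)$. ∎

**Proof of Theorem 2.** Truthfulness follows from Lemma 4 and Proposition 1. The regret bound is trivial if $n>T^{1/4}$. Otherwise, Lemmas 2, 3, and 5 with $K\le T/\ell$ give
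$$\mathbb E[\mathrm{Reg}(T)]=\widetilde O\big(\sqrt{ngT}+T2^{-J}+n^24^JT/\ell+n^2\ell\big).\tag{8}$$
Each of the last three terms is $O(nT^{3/4})$. ∎

**Proof of Corollary 1.** Let $h=1/\lfloor T^{1/(d+2)}\rfloor$ and treat the $g=h^{-d}$ cubes of side $h$ as contexts. Replacing all values by approximations within $h$ changes regret by at most $2hT$. Both $hT$ and $\sqrt{gT}$ are $O(T^{(d+1)/(d+2)})$.

With i.i.d. contexts, the cubes form an i.i.d. instance whose values are cube averages. Theorem 1 applies, and $2/3\le(d+1)/(d+2)$.

With arbitrary contexts, use the values at the cube centers, so that conditional outcome means are off by at most $h$. Take $\ell=\lceil T^{3/4}\rceil$ and the largest $J$ with $2^J\le1/h$. Lemma 5 holds on every realization and is unaffected. Lemma 2 gains a term $2hT$. In Lemma 3, $\Gamma$ grows by at most $h2^J\le1$. So (8) holds with an additional $O(hT)$. For $d\ge2$ we have $4^J\le\sqrt T$, and every term is $O(T^{(d+1)/(d+2)})$. ∎

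**Proof of Theorem 3.** It suffices to prove each term separately.

*The term $\sqrt{ngT}$.* For $n\ge2$ arms and $N\ge n$ rounds, there is a prior over Bernoulli means under which every policy has expected pseudo-regret $\Omega(\sqrt{nN})$ (Auer et al. 2002, proof of Theorem 5.1). Set all costs to zero and make contexts uniform. Draw each context's means independently from this prior with $N=\lfloor T/(2g)\rfloor$. By Chebyshev's inequality, each context occurs at least $N$ times with probability at least $7/8$. Summing over contexts gives $\Omega(\sqrt{ngT})$.

*The instance for the second term.* Let
$$s=\min\{g,\lfloor n/2\rfloor\},\qquad m=n-s,\qquad \delta=\tfrac14(sm/T)^{1/3}\le\tfrac14.$$
Contexts are uniform on $[s]$. Each producer $i\le s$ is a *specialist*, with outcome $1$ in context $i$ and $0$ elsewhere. The other $m$ producers are *generalists* with cost zero.

Independently for each context $i$, let $h_i=0$ with probability $1/2$, and otherwise let $h_i$ be a uniformly random generalist. In context $i$, generalists have independent Bernoulli outcomes with mean $1/4$, except that $h_i$ has mean $1/4+\delta$. Specialist $i$ is thus the best action there when its cost is below
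$$\theta_i=\tfrac34-\delta\,\mathbf 1\{h_i\ne0\}.$$

The specialists' costs are independent of each other and of $h$. Each equals $1/4$ with probability $1/2$ and otherwise has density
$$f(u)=\frac1{Z\,(|u-3/4|+\delta)}\quad\text{on }[1/4,1],$$
where the normalizing constant satisfies $Z=O(\log T)$. Let $R$ be the expected regret averaged over this prior.

*Charging regret to one specialist.* Let $L_i$ count rounds of context $i$ in which $\mathbf 1\{i_t=i\}\ne\mathbf 1\{k_i<\theta_i\}$. Each has regret at least $|k_i-\theta_i|$. Let $F_i$ count selections of $i$ in other contexts. Each has regret at least $1/2$.

Put $r_i=|k_i-\theta_i|L_i+F_i/2$. A round is counted in at most one $L_i$ and one $F_i$, so $\sum_ir_i\le2\,\mathrm{Reg}(T)$. Fix $i$ with $\mathbb Er_i\le2R/s$, and let $N$ be the number of arrivals of context $i$.

*The payment estimates $\theta_i$.* Fix everything except $k_i=b_i=u$, and let $U(u)=P_i(u)-uX_i(u)$. By condition 1 of Definition 1, $U$ is convex with subgradient $-X_i(u)$. By condition 2, $U(1)=0$. Hence $U(1/4)=\int_{1/4}^1X_i(u)\,du$, and
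$$\mathrm{Err}:=\big|U(1/4)-N(\theta_i-1/4)\big|\le\int_{1/4}^1\big(L_i(u)+F_i(u)\big)\,du.$$
On $|u-\theta_i|<\delta/16$, the integral of $L_i$ is at most $N\delta/8$. Elsewhere $|u-3/4|+\delta\le33|u-\theta_i|$. Also $Zf\ge1$ everywhere. Therefore
$$\mathrm{Err}\le N\delta/8+33Z\int_{1/4}^1f(u)\,r_i(u)\,du.$$
The last integral has expectation at most $2\,\mathbb Er_i\le4R/s$.

Now run the mechanism with $k_i=1/4$, and guess $h_i=0$ exactly when $U(1/4)\ge N(1-\delta)/2$. This test uses only what the mechanism observes in that run. A wrong guess forces $\mathrm{Err}\ge N\delta/2$, so
$$\tfrac38\,\delta\;\mathbb E[N\,\mathbf 1\{\text{wrong}\}]\le132\,ZR/s.\tag{9}$$

*Low regret makes the test unreliable.* Let $\mathbb P_j$ be the joint law of the bids, coins, contexts, observed outcomes, and $h_{-i}$, given $k_i=1/4$ and $h_i=j$. Under $\mathbb P_0$, every selection of a generalist in context $i$ is counted by $L_i\le4r_i$. The conditioning event has probability $1/4$, so the expected number of these selections is at most $32R/s$.

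The divergence of $\mathrm{Bernoulli}(1/4)$ from $\mathrm{Bernoulli}(1/4+\delta)$ is at most $6\delta^2$. Convexity and the chain rule give
$$\mathrm{KL}\Big(\mathbb P_0\,\Big\|\,\frac1m\sum_{j\ne0}\mathbb P_j\Big)\le\frac{192\,\delta^2R}{sm}.$$
Suppose $R\le sm/(1536\,\delta^2)$. By Pinsker's inequality, the total variation distance is then at most $1/4$, so the test errs with probability at least $3/8$. Chebyshev's inequality gives $\Pr\{N\ge T/(2s)\}\ge7/8$. Hence $\mathbb E[N\mathbf 1\{\text{wrong}\}]\ge T/(8s)$, and (9) gives $R=\Omega(\delta T/Z)$.

In either case,
$$R=\Omega\big(\min\{sm/\delta^2,\ \delta T/Z\}\big)=\Omega\big((sm)^{1/3}T^{2/3}/\log T\big).$$
Finally, $sm\ge n\min\{n,g\}/6$, and some instance in the prior has regret at least $R$. ∎

**Proof of Proposition 2.** Let $R$ be the worst-case expected regret. Put $K=\lfloor T^{1/4}\rfloor$, $\ell=\lfloor T/K\rfloor$, and $\delta=1/(8K)$. Draw independent uniform signs $\zeta_1,\dots,\zeta_K$.

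In context $\tau\le K$, producer 1 has outcome $1$ and producer 2 has Bernoulli outcomes with mean $1/4+\zeta_\tau\delta$. Their costs are $3/4$ and $0$. All other producers have outcome $0$ and cost $1$. In context $K+1$, all outcomes are zero.

For $0\le\tau\le K$, sequence $\tau$ presents contexts $1,\dots,\tau$ for $\ell$ rounds each and then context $K+1$. Couple these runs with the same coins and the same outcomes on common prefixes. Let $X^\tau$ be producer 1's total on sequence $\tau$, and let $N^\tau$ be its count in the first $\tau$ blocks. Selecting it in context $K+1$ costs $3/4$, so $\mathbb E|X^\tau-N^\tau|\le4R/3$.

Put $\chi_\tau=\ell\,\mathbf 1\{\zeta_\tau=-1\}$. On sequence $K$, regret is at least $\delta\sum_\tau|N^\tau-N^{\tau-1}-\chi_\tau|$. Let $A_\tau$ count audits of producer 2 in block $\tau$. The same audits would occur if its cost were $1$, and each would then cost at least $1/2$. Thus $\sum_\tau\mathbb EA_\tau\le2R$. By averaging, some $\tau$ satisfies
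$$\mathbb E|N^\tau-N^{\tau-1}-\chi_\tau|\le16R,\qquad\mathbb EA_\tau\le4R/K.$$

For this $\tau$ we get $\mathbb E|X^\tau-X^{\tau-1}-\chi_\tau|\le19R$. Comparing $X^\tau-X^{\tau-1}$ with $\ell/2$ therefore identifies $\zeta_\tau$ with error probability at most $38R/\ell$.

This statistic depends only on the coins and the audit outcomes in the first $\tau$ blocks. Their laws under the two values of $\zeta_\tau$ have divergence $O(\delta^2\,\mathbb EA_\tau)=O(R/K^3)$. If $R$ were a sufficiently small multiple of $T^{3/4}$, the error probability and the divergence would both be small, contradicting Pinsker's inequality. ∎
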